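# Quadratic order parameters for topological phases of matter

Claude

*Autonomous unpublished manuscript*

**Abstract.** No observable separates a topologically ordered phase from the trivial phase, so any function that does must be nonlinear in the state. We ask how nonlinear it has to be. For every nontrivial string-net phase, including the toric code, we prove that degree two suffices at every constant circuit depth. We construct two linear combinations of subsystem purities whose ratio approaches $1/\mathcal D^2$, where $\mathcal D$ is the total quantum dimension. The convergence is uniform over all circuits of a given range, including those that produce spurious topological entanglement entropy. Conversely, no quadratic function separates two string-net phases with the same $\mathcal D$. Finally, when the dimensions differ, the smallest region on which a quadratic function can separate the phases at circuit range $\xi$ has $2^{\Theta(\xi^2)}$ sites.

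## I. Introduction

A symmetry-breaking phase can be recognized from the sign of an expectation value. Huang, Kueng, Torlai, Albert and Preskill [1] showed that a topological phase cannot, even if the observable acts on the whole system. They noted that their argument leaves open quadratic functions $\operatorname{tr}(O\rho\otimes\rho)$ and polynomials of higher degree. Their guarantee for learning phases from classical shadows assumes that some polynomial classifier exists. What is the smallest degree that works?

The usual nonlinear candidate is the topological entanglement entropy [2, 3]. It is not a polynomial, and it does not classify phases: a shallow circuit acting on a product state can imitate the toric code's value on arbitrarily large regions [4, 5]. The circuit-invariant replacements in [6, 7] optimize over circuits or recovery channels. Approximating them by polynomials gives no bound on the degree that is independent of circuit depth. Moreover, random shallow circuits make any fixed number of copies look nearly Haar random on large regions [10, 11]. One might therefore expect the necessary degree to grow with the depth.

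We show that it does not, and we determine exactly what degree two can do among the string-net phases of Levin and Wen [8]. These include the trivial phase and all twisted quantum doubles. *Two string-net phases can be separated by a quadratic function at every constant depth if and only if their total quantum dimensions differ.* We also find the size of the region this function needs, up to a constant in the exponent.

Our classifier tests whether a Pauli string drawn from the state winds around an annulus. To remove spurious windings, we apply random gates along the boundary of the annulus. Liang and Qian [9] used this device to protect a four-copy probe of a pair of symmetry-protected phases. Appendix B compares the results.

## II. Constructing a quadratic order parameter

Consider $n$ sites on a two-dimensional lattice, each holding a constant number of qubits. A unitary fusion category $\mathcal C$ defines a string-net state whose anyons have total quantum dimension $\mathcal D$. The trivial phase has $\mathcal D=1$, and every other string-net phase has $\mathcal D>1$. Let $\mathcal P_\xi(\mathcal C)$ be the set of states obtained from the string-net state by circuits whose light cones have range at most $\xi$. This includes all nearest-neighbor circuits of depth $\xi$, with no assumption of translation invariance.

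Take a long annulus $A$ of width $O(\xi)$. Mark $N$ well-separated slabs, each crossing it from the inner wall to the outer wall. A Pauli string $\sigma$ on $A$ *has a gap* if it is the identity on at least one slab. Let $V$ be a product of independent Haar-random unitaries on small boxes that straddle the walls. Define

$$
Z(\rho)=\mathbb E_V\sum_{\sigma}\operatorname{tr}(\sigma V\rho V^\dagger)^2,
\qquad
G(\rho)=\mathbb E_V\sum_{\sigma\text{ has a gap}}\operatorname{tr}(\sigma V\rho V^\dagger)^2 .
\tag{1}
$$

Both are expectation values of fixed observables in $\rho\otimes\rho$. By inclusion–exclusion and Haar integration, both are linear combinations of subsystem purities.

To see what the ratio measures, first ignore $V$. In a product state, a typical string has a gap once $N$ is large. In the toric code, the contributing strings are stabilizers, which fall into four equally large classes according to their electric and magnetic winding. Only one class can have a gap, so the ratio tends to $1/4$.

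A circuit can create additional winding strings along the walls. Occasionally, however, the random gates undo the circuit near a slab and cut these strings. The winding due to anyons survives.

## III. Classifying topological phases with quadratic functions

### A. Rigorous guarantee

**Theorem 1** (Quadratic functions determine the total quantum dimension; informal). *Fix $\xi$ and $\epsilon$. With $N=2^{O(\xi^2)}\log(1/\epsilon)$ slabs,*

$$
\left|\frac{G(\rho)}{Z(\rho)}-\frac1{\mathcal D^2}\right|<\epsilon
\qquad\text{for every }\rho\in\mathcal P_\xi(\mathcal C).
$$

The precise statement and proof are in Appendix C. For two phases with $\mathcal D_1<\mathcal D_2$, put $\Delta=\mathcal D_1^{-2}-\mathcal D_2^{-2}$, take $\epsilon=\Delta/4$, and define

$$
f(\rho)=\frac4\Delta\left(G(\rho)-\frac{\mathcal D_1^{-2}+\mathcal D_2^{-2}}2\,Z(\rho)\right).
\tag{2}
$$

The identity string gives $Z\ge1$. Hence $f>1$ on $\mathcal P_\xi(\mathcal C_1)$ and $f<-1$ on $\mathcal P_\xi(\mathcal C_2)$. Degree one is excluded by [1, Proposition 2], so the degree needed to separate a nontrivial string-net phase from the trivial phase is exactly two.

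The function $f$ depends on $2^{O(\xi^2)}$ sites, and its coefficients do not depend on $n$. It therefore satisfies Assumption 1 of [1] with truncation degree two. By Corollary 1 there, at fixed $\xi$ the shadow-kernel support vector machine learns to separate these phases from polynomially many labeled classical shadows.

### B. Limits of quadratic functions

The total quantum dimension is the only invariant of string-net phases available at degree two.

**Theorem 2** (Quadratic functions determine nothing else; informal). *If $\mathcal D_1=\mathcal D_2$, there are ensembles of states in the two phases with exactly the same average $\mathbb E[\rho\otimes\rho]$. No quadratic function, even of the entire system, separates them.*

For example, no quadratic function separates the toric code from the double semion phase. The proof is in Appendix D.

The exponential length of the annulus is also necessary.

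**Theorem 3** (Size of a quadratic classifier; informal). *For any two string-net phases there is $c>0$ such that, for large $\xi$, no quadratic function of at most $2^{c\xi^2}$ sites separates $\mathcal P_\xi(\mathcal C_1)$ from $\mathcal P_\xi(\mathcal C_2)$.*

This holds for regions of any shape and for arbitrarily small margins; see Appendix E. Thus, when $\mathcal D_1\ne\mathcal D_2$, the largest circuit range that a quadratic function can handle on $n$ sites is $\Theta(\sqrt{\log n})$.

## IV. Outlook

These results concern the sign of a two-copy expectation value. If the observable in Eq. (2) is rescaled to unit norm, our guaranteed margin is doubly exponentially small in $\xi^2$, though independent of $n$. The construction is therefore not a practical measurement protocol, and it is consistent with the hardness results of [10, 11].

Two questions remain open. First, what degree separates the toric code from the double semion phase? Theorem 2 shows that it is at least three, and the replica formulas for topological spins in [15] suggest candidates. Second, our proofs use strict light cones, as in the circuit definition of phases adopted in [1]. We do not know whether a fixed degree suffices for quasi-local evolutions, whose tails can exceed the purities in Eq. (1).

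## Appendices: contents and guide

Appendix A fixes the setting and states the two properties of string-net states that we use. Appendix B discusses earlier work. Appendices C, D and E prove Theorems 1, 2 and 3. Appendix F proves the two properties, and is the only place where calculations in a fusion category are needed.

## Appendix A: Background on circuits and string-net states

### A.1 Lattice, circuits and purities

Subdivide each face of an icosahedron into $L^2$ triangles, where $L$ is a power of two. The sites are the $n=10L^2+2$ vertices. Each holds $q$ qubits, where $q$ is a constant large enough to accommodate the states below with one qubit to spare. Unused qubits are in $|0\rangle$.

For a set of sites $X$, let $\partial X$ be the set of edges leaving $X$. Their dual edges form disjoint loops, and $b(X)$ denotes the number of loops. We call $X$ a *disk* if $X$ and its complement are nonempty and connected.

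A circuit consists of layers, each made of gates on disjoint connected sets of sites. Its *range* is the sum over layers of the largest gate diameter. A gate is in the *past* of another if a time-ordered chain of overlapping gates leads from the first to the second. The *future* is defined similarly.

Write $P_\phi(X)=\operatorname{tr}\phi_X^2=\operatorname{tr}(F_X\phi^{\otimes2})$, where $F_X$ swaps the two copies of $X$. With $h_X=2^{q|X|}$,

$$
\sum_{\sigma\text{ on }X}\operatorname{tr}(\sigma\phi)^2=h_XP_\phi(X).
\tag{A1}
$$

For pure $\phi$ and $Q\subseteq X$, it follows that

$$
h_Q^{-1}P_\phi(X\setminus Q)\le P_\phi(X)\le h_QP_\phi(X\setminus Q).
\tag{A2}
$$

The first inequality drops terms from (A1). The second is the first applied to complements.

### A.2 The reference state

Let $\mathcal C$ be a unitary fusion category with simple objects $a$ of dimension $d_a\ge1$. The total quantum dimension of its anyon theory is $\mathcal D=\sum_ad_a^2$. For a list $\mathbf a=(a_1,\dots,a_m)$, put

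$$
H(\mathbf a)=\operatorname{Hom}(1,a_1\otimes\cdots\otimes a_m),\qquad d_{\mathbf a}=\prod_jd_{a_j},
$$

with inner product $\langle\mu,\nu\rangle=\mu^\dagger\nu$.

Each site carries $\bigoplus_{\mathbf a}H(\mathbf a)$, where $\mathbf a$ labels its outgoing half-edges in cyclic order. The string-net state [8, 16] is supported on labelings in which the two halves of each edge are dual. Its overlap with $\bigotimes_v\mu_v$ is proportional to $\prod_e\sqrt{d_{a_e}}$ times the evaluation of the resulting diagram on the sphere.

We make one local modification, which makes the purity formula below exact even for non-Abelian models. On each edge with label $a$, entangle two ancillas, one at each endpoint. Choose their state to be symmetric, the same for $a$ and $\bar a$, and with marginal $\tau_a$ satisfying

$$
\operatorname{tr}\tau_a^2=1/d_a .
\tag{A3}
$$

Ancillas of dimension at least $\max_a d_a$ suffice. Call the resulting state $\psi$, and define

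$$
\mathcal P_\xi(\mathcal C)=\{U\psi U^\dagger:\ U\text{ has range at most }\xi\}.
$$

The modification uses commuting controlled gates on edges. Starting from the unmodified state would only shift $\xi$ by a constant.

A *split* is a partition $(I,B,B',E)$ of the sites into nonempty connected sets such that $I$ is not adjacent to $E$, while each of $B,B'$ is adjacent to both $I$ and $E$. One should picture a ring, divided into arcs $B$ and $B'$, with interior $I$ and exterior $E$.

**Lemma 1** (Purities of the reference state).

*(a) For every set $X$, $P_\psi(X)=\mathcal D^{\,b(X)-|\partial X|}$.*

*(b) For every split, both $\operatorname{tr}_{BB'}\psi$ and $\operatorname{tr}_{BB'}(F_B\psi^{\otimes2})$ are tensor products across $I|E$.*

In the second operator, both copies of $BB'$ are traced out. The proof is in Appendix F.

## Appendix B: Related work

*Entanglement entropy.* Flammia, Hamma, Hughes and Wen [12] showed that the topological Rényi entropies of string-net fixed points contain only $\mathcal D$. Lemma 1(a) is an exact version for all regions of a modified state, which lets Theorem 2 exclude every quadratic function.

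Spurious contributions were found by Bravyi and studied in [4, 5]. Kim, Levin, Lin, Ranard and Shi [6] proved that they are nonnegative for the von Neumann entropy. They obtained an invariant by minimizing over circuits, and asked about Rényi analogues. We use their step of deleting a light cone from a circuit. Other circuit invariants are due to Haah [14] and to Kim, Kitaev and Ranard [7]. These constructions do not give classifiers of bounded degree.

*Random gates.* Oliviero, Leone, Zhou and Hamma [13] showed that a ratio of four purities of a quantum double state keeps its value when each purity is averaged over random shallow circuits. Theorem 1 allows an arbitrary circuit to act before the average.

The closest work is by Liang and Qian [9]. They study a four-copy probe of Sohal, Levin and Verresen [18] for two phases protected by $\mathbb Z_3^3$ symmetry. They show that random gates on the interfaces restore its correct sign after an unknown shallow symmetric circuit. The argument in Appendix C.2, that local cancellations remain likely after reweighting by a replica overlap, appears there in that setting. Our contributions are the winding test, which detects intrinsic topological order at the optimal degree, and the two converse theorems.

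*Hardness.* Schuster, Haferkamp and Huang [10] and Schuster, Kufel, Yao and Huang [11] use approximate designs and pseudorandom unitaries to show that phases are hard to recognize. Approximate agreement of moments limits the margin of a classifier but does not exclude its existence. Theorem 3 requires exact agreement, which we obtain by a different construction.

## Appendix C: Proof that quadratic functions determine $\mathcal D$

### C.1 Main result

Choose coordinates on one face so that the sites are integer points with neighbor displacements $\pm(1,0),\pm(0,1),\pm(1,1)$. Throughout this appendix, lengths are measured **in units of the integer $\xi\ge1$**. Distances use the maximum norm, which is at most the graph distance.

- Let $\Gamma_0$ be the boundary of $[0,30N+30]\times[-30,0]$. The annulus $A$ consists of the sites within distance $5$ of $\Gamma_0$.
- Let $\Gamma_+$ and $\Gamma_-$ be the outer and inner rectangular contours at distance $10$ from $\Gamma_0$.
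- For $1\le i\le N$, put $x_i=30i$. The $i$th slab is $Q_i=[x_i-2,x_i+2]\times[-5,5]$.
- Around each of the four points $(x_i\pm7,\pm5)$, the square of radius $2$ is a *window* and the square of radius $3$ is a *box*.

The boxes are disjoint. In Eq. (1), $V$ has one Haar-random factor for each box. Everything fits inside a face, with a margin, when $L\ge100N\xi$.

**Theorem 4** (Theorem 1, detailed restatement). *Let $N\ge2$ and $L\ge100N\xi$. Every $\rho\in\mathcal P_\xi(\mathcal C)$ satisfies*

$$
\left|\frac{G(\rho)}{Z(\rho)}-\frac1{\mathcal D^2}\right|\le\exp\!\left(-N\,2^{-1500q\xi^2}\right).
$$

Each box has $m\le49q\xi^2$ qubits, and each slab has Hilbert space dimension $h\le2^{55q\xi^2}$.

Section C.2 shows that the random gates cancel the circuit near many slabs. Section C.3 shows that each cancellation contracts the error. It relies on one identity for purities, proved in Section C.4.

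### C.2 Cancelling the circuit near many slabs

Write $\rho=U\psi U^\dagger$. For each window, collect the gates of $U$ that touch it, together with their futures. These gates lie inside the corresponding box and can be moved to the end of the circuit. Thus $U=U_1U_0$, where $U_1$ is a product of unitaries on boxes and $U_0$ is a circuit of range at most $\xi$ that touches no window. By Haar invariance, we may replace $U$ by $U_0$ in Eq. (1).

On $m$ qubits there is a set of at most $2^{5m}$ unitaries whose uniform distribution is an exact unitary $2$-design [17]. After multiplying by a fixed unitary, we may assume it contains the identity. Equation (1) involves only second moments, so we may replace $V$ by a product $K$ of independent samples from this set.

Let $|\phi_K\rangle=KU_0|\psi\rangle$. Define probability distributions on Pauli strings on $A$, and on choices of $K$, by

$$
\pi_K(\sigma)\propto\operatorname{tr}(\sigma\phi_K)^2,
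\qquad
\nu(K)\propto P_{\phi_K}(A).
$$

Equation (A1) gives

$$
G(\rho)/Z(\rho)=\mathbb E_{K\sim\nu}\,\pi_K(\sigma\text{ has a gap}).
\tag{C1}
$$

Call slab $i$ *clean* if $K$ is the identity on its four boxes. Let $J(K)$ be the number of clean slabs.

Fix $K$ outside the four boxes of slab $i$. The purity of $A$ with these boxes removed does not depend on the remaining choices. By (A2), the weights $P_{\phi_K}(A)$ of any two choices differ by a factor of at most $2^{8m}$. There are at most $2^{20m}$ choices. Hence, under $\nu$, slab $i$ is clean with probability at least $\eta=2^{-28m}$, conditional on any values in the other boxes. Revealing the slabs' boxes in order gives

$$
\mathbb E_\nu(1-t)^{J(K)}\le(1-\eta t)^N\qquad(0\le t\le1).
\tag{C2}
$$

### C.3 Each clean slab contracts the error

For $S\subseteq\{1,\dots,N\}$, put $A_S=A\setminus\bigcup_{j\in S}Q_j$.

**Lemma 2** (Cutting the annulus at a clean slab). *Fix $K$, and suppose slab $i$ is clean. There is $r_i>0$ such that, for every $S$ not containing $i$,*

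$$
\frac{P_{\phi_K}(A_{S\cup\{i\}})}{P_{\phi_K}(A_S)}=
\begin{cases}
r_i,&S\ne\emptyset,\\
r_i\,\mathcal D^{-2},&S=\emptyset.
\end{cases}
$$

*Proof of Theorem 4.* Fix $K$, and let $\mathsf G_j$ be the event that $\sigma$ is the identity on $Q_j$. Put $\mathsf G_S=\bigcap_{j\in S}\mathsf G_j$. By (A1),

$$
\pi_K(\mathsf G_S)=h^{-|S|}P_{\phi_K}(A_S)/P_{\phi_K}(A).
$$

For a clean slab $i$, set $p_i=r_i/h$. Lemma 2 then says

$$
\pi_K(\mathsf G_i)=p_i\mathcal D^{-2},
\qquad
\pi_K(\mathsf G_i\cap\mathsf G_S)=p_i\,\pi_K(\mathsf G_S)\quad(S\neq\emptyset,\ i\notin S).
$$

The first identity and (A2) give $p_i\ge h^{-2}$. The second gives $p_i\le1$, since $N\ge2$.

Let $\mathsf H$ be any union, possibly empty, of events $\mathsf G_j$ with $j\ne i$. Inclusion–exclusion gives $\pi_K(\mathsf G_i\cap\mathsf H)=p_i\pi_K(\mathsf H)$. Therefore

$$
\mathcal D^{-2}-\pi_K(\mathsf H\cup\mathsf G_i)=(1-p_i)\left(\mathcal D^{-2}-\pi_K(\mathsf H)\right).
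$$

Start with the union over the slabs that are not clean, and add the clean slabs one at a time. The initial error is at most one, so

$$
\left|\pi_K(\sigma\text{ has a gap})-\mathcal D^{-2}\right|\le(1-h^{-2})^{J(K)}.
$$

By (C1) and (C2), the error in $G/Z$ is at most $\exp(-N\eta h^{-2})$. Finally, $\eta h^{-2}\ge2^{-(28\cdot49+110)q\xi^2}\ge2^{-1500q\xi^2}$. ∎

### C.4 Separating the circuit from the topology

It remains to prove Lemma 2. We use the following consequence of Lemma 1(b). Here $W\psi$ abbreviates $W\psi W^\dagger$.

**Lemma 3** (Removing a unitary on one side of a split). *Let $(I,B,B',E)$ be a split, and suppose $X\cap(B\cup B')=B$. For unitaries $W$ on $I$ and $W'$ on $E$, the ratio*

$$
P_{WW'\psi}(X)/P_{W'\psi}(X)
$$

*depends only on the split, $W$ and $X\cap I$. The same holds with $I$ and $E$ exchanged.*

*Proof.* Write $\operatorname{tr}_{BB'}(F_B\psi^{\otimes2})=T_I\otimes T_E$. Then

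$$
P_{WW'\psi}(X)=
\operatorname{tr}\!\left(T_IW^{\dagger\otimes2}F_{X\cap I}W^{\otimes2}\right)
\operatorname{tr}\!\left(T_EW'^{\dagger\otimes2}F_{X\cap E}W'^{\otimes2}\right).
$$

Purities are positive, so the second factor is nonzero and cancels in the ratio. ∎

Each polygon used below meets the region in question in a single arc. Its interior, that arc, the complementary arc and its exterior form a split.

*Proof of Lemma 2.* Put $X=A_S$ and $X'=X\setminus Q_i$, and let $Y$ stand for either set. Delete the four identity gates of slab $i$ from $KU_0$. No remaining gate touches a window of slab $i$.

**Step 1: locate the gates that matter.** Call a gate *relevant for $Y$* if it acts on both $Y$ and its complement, or is in the past of such a gate. The other gates can be moved to the end of the circuit, where they do not affect the purity of $Y$. We discard them.

Every site touched by a relevant gate is either within distance $1$ of both $Y$ and its complement, or within distance $4$ of the center of a box belonging to another slab. In particular, all relevant gates lie strictly between $\Gamma_-$ and $\Gamma_+$. They also avoid:

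1. the segments $x=x_i\pm7$, $|y|\le10$, since these come within distance $1$ of both $Y$ and its complement only inside the windows of slab $i$;
2. the segment $x=x_j$, $|y|\le10$, whenever $Q_j$ has been removed from $Y$;
3. the contour $\Gamma_0$, except within distance $1$ of a removed slab.

Thus no relevant gate touches the boundary $\Sigma$ of $[x_i-7,x_i+7]\times[-10,10]$. Gate supports are connected, so no chain of overlapping relevant gates crosses $\Sigma$.

Call the relevant gates inside $\Sigma$ *near*, and the others *far*. The near gates for $X$ do not depend on $S$, and neither do those for $X'$. The far gates are the same for $X$ and $X'$.

**Step 2: remove the near gates.** For $X$, divide the rectangle bounded by $\Sigma$ along $y=0$. For $X'$, divide it along $x=x_i$. In each case we obtain two rectangles whose boundaries avoid all relevant gates and meet the region in a single arc.

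Apply Lemma 3 to each rectangle. Removing the near gates divides the purity of $X$ by a factor $\alpha$, and that of $X'$ by a factor $\alpha'$. Both factors are independent of $S$.

**Step 3: remove the far gates.** Suppose first that $S=\emptyset$. The far gates form two groups, one outside $\Gamma_0$ and one inside. Follow $\Gamma_0$ the long way from $(x_i+7,0)$ to $(x_i-7,0)$. Closing this path along the upper half of $\Sigma$ gives a polygon that separates the outer group from both $Q_i$ and the inner group. Closing it along the lower half gives a polygon that separates the inner group from both $Q_i$ and the outer group.

If $S\ne\emptyset$, choose $j\in S$. Take the band between $\Gamma_-$ and $\Gamma_+$, remove the rectangle bounded by $\Sigma$, and cut along $x=x_j$, $|y|\le10$. This leaves two polygonal disks that contain all the far gates. The boundary of each separates its group of gates from $Q_i$ and from the other group.

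In both cases, each polygon avoids the far gates and meets $X$ and $X'$ in the same single arc. The sets $X$ and $X'$ also agree on the side containing the group being removed. Lemma 3 therefore gives the same total factor $\beta$ for both:

$$
P_{\phi_K}(X)=\alpha\beta\,P_\psi(X),
\qquad
P_{\phi_K}(X')=\alpha'\beta\,P_\psi(X').
$$

**Step 4: count boundary loops.** The difference $\ell=|\partial X'|-|\partial X|$ is independent of $S$. We have $b(A)=2$, and $b(A_S)=|S|$ for nonempty $S$. Thus $b(X')-b(X)$ is $-1$ when $S=\emptyset$ and $+1$ otherwise. Lemma 1(a) gives the claim with $r_i=(\alpha'/\alpha)\mathcal D^{1-\ell}$. ∎

## Appendix D: No quadratic function separates phases with equal $\mathcal D$

**Theorem 5** (Theorem 2, detailed restatement). *Let $\psi_1,\psi_2$ be reference states with $\mathcal D_1=\mathcal D_2$. If $U$ is a product of independent Haar-random single-site unitaries, then*

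$$
\mathbb E\,(U\psi_1U^\dagger)^{\otimes2}=\mathbb E\,(U\psi_2U^\dagger)^{\otimes2}.
$$

*Hence, for every $\xi\ge0$, no real polynomial of degree at most two is positive on $\mathcal P_\xi(\mathcal C_1)$ and nonpositive on $\mathcal P_\xi(\mathcal C_2)$.*

*Proof.* By Schur–Weyl duality, averaging conjugation by $U^{\otimes2}$ is the Hilbert–Schmidt orthogonal projection onto the span of the swaps $F_X$. The projection of $\psi_j^{\otimes2}$ is determined by its inner products with these operators, which are the purities $P_{\psi_j}(X)$. They agree by Lemma 1(a).

On density matrices, every polynomial of degree at most two has the form $\operatorname{tr}(O\rho^{\otimes2})$. It has the same average on both ensembles, so it cannot separate them. ∎

## Appendix E: Lower bound on the size of a quadratic classifier

**Theorem 6** (Theorem 3, detailed restatement). *For any $\mathcal C_1,\mathcal C_2$ there are $c,\xi_0>0$ with the following property. For every $\xi\ge\xi_0$ and every set $R$ of at most $2^{c\xi^2}$ sites, there are ensembles in $\mathcal P_\xi(\mathcal C_1)$ and $\mathcal P_\xi(\mathcal C_2)$ with the same average $\mathbb E[\rho_R\otimes\rho_R]$.*

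We compensate for the difference in purities by adding Bell pairs at correlated random locations. The next lemma supplies the distribution.

**Lemma 4** (Exact matching). *Let $\mathcal E$ be a finite set and $g$ a positive function on its subsets, with $g(\emptyset)=1$. Suppose adding or removing one element multiplies $g$ by at most $\Lambda$. If $0<p<1$ and $|\mathcal E|p\Lambda\le1/2$, there is a probability distribution $\mu$ on subsets of $\mathcal E$ such that*

$$
\sum_T\mu(T)\,p^{2|S\setminus T|}=p^{|S|}g(S)\qquad\text{for all }S\subseteq\mathcal E.
\tag{E1}
$$

*Proof.* The matrix of this linear system is a tensor power of $\begin{pmatrix}1&1\\p^2&1\end{pmatrix}$. Inverting it gives

$$
\mu(T)=(1-p^2)^{-|\mathcal E|}\sum_S(-1)^{|S\setminus T|}(-p^2)^{|T\setminus S|}p^{|S|}g(S).
$$

The term $S=T$ is positive. Relative to it, any other term has magnitude at most $(p\Lambda)^{|S\triangle T|}$. These relative magnitudes sum to at most

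$$
(1+p\Lambda)^{|\mathcal E|}-1\le e^{1/2}-1<1.
$$

Thus $\mu(T)>0$. Taking $S=\emptyset$ in (E1) gives the normalization. ∎

*Proof of Theorem 6.* Let $s$ be the largest power of two below $c_0\xi$, where $c_0$ is a small absolute constant. If $s>L$, one gate on the whole lattice maps $\psi_1$ to $\psi_2$ within range $\xi$, and we are done.

Otherwise, divide the faces into triangles of side $s$, and turn these into blocks of sites. Assign the interior of each coarse edge to one adjoining triangle, and each coarse vertex to the block of a neighboring site. Each block is connected and has $\Theta(s^2)$ sites, diameter $O(s)$, $O(s)$ outgoing edges and $O(1)$ adjacent blocks.

Let $\mathcal E$ be the set of pairs of adjacent blocks of which at least one meets $R$. Then $|\mathcal E|=O(|R|)$. For $S\subseteq\mathcal E$, consider the dual edges separating the pairs in $S$. Let $\operatorname{rk}(S)$ be the number of edges in a spanning forest of this graph, and put

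$$
g(S)=(\mathcal D_2/\mathcal D_1)^{\operatorname{rk}(S)}.
$$

Each pair contributes $O(s)$ edges, so we may take $\Lambda=2^{O(s)}$.

Let $X$ be a union of blocks that meet $R$, and let $S_X\subseteq\mathcal E$ be the set of pairs it separates. The corresponding dual edges form $b(X)$ disjoint loops, so $\operatorname{rk}(S_X)=|\partial X|-b(X)$. Lemma 1(a) gives

$$
P_{\psi_1}(X)=g(S_X)P_{\psi_2}(X).
\tag{E2}
$$

Choose $k=\Theta(s^2)$ so that each block has $2k$ spare qubits for each adjacent block, and set $p=2^{-k}$. For small enough $c$ and large enough $\xi_0$, we have $|\mathcal E|p\Lambda\le1/2$. Take $\mu$ from Lemma 4 and prepare two ensembles:

- Starting from $\psi_1$, create $k$ Bell pairs across every pair of blocks in $\mathcal E$.
- Starting from $\psi_2$, sample $T\sim\mu$ and create $2k$ Bell pairs across every pair in $\mathcal E\setminus T$.

The average purities of $X$ are, respectively,

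$$
p^{|S_X|}P_{\psi_1}(X)
\qquad\text{and}\qquad
\sum_T\mu(T)\,p^{2|S_X\setminus T|}P_{\psi_2}(X).
$$

They are equal by (E1) and (E2).

Finally, apply an independent Haar-random unitary to each block. As in Appendix D, the average two-copy state on the blocks meeting $R$ is determined by these average purities. It is therefore the same for both ensembles.

Both preparations use $O(1)$ layers of gates on single blocks or adjacent pairs. Their range is $O(s)$, which is at most $\xi$ when $c_0$ is small enough. ∎

## Appendix F: Purities of the reference state

We prove Lemma 1 using the graphical calculus of unitary fusion categories. Write $\operatorname{tr}_{\mathcal C}$ for the categorical trace. It is multiplicative under tensor products, and $\operatorname{tr}_{\mathcal C}(1_a)=d_a$.

### F.1 Coarse-graining and a trace identity

Two standard moves simplify a string-net diagram.

First, contracting an edge with label $a$ and weight $\sqrt{d_a}$ is a unitary map

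$$
\bigoplus_aH(\mathbf y,a)\otimes H(\bar a,\mathbf z)\longrightarrow H(\mathbf y,\mathbf z).
$$

Indeed, it is bijective by semisimplicity, and different labels have orthogonal images. By Schur's lemma, joining two unit vectors along $a$ gives squared norm $1/d_a$.

Second, closing an empty loop with weight $\sqrt{d_a}$ has adjoint $\mu\mapsto\bigoplus_a\sqrt{d_a}\,\mu\otimes\operatorname{coev}_a$. Since $\|\operatorname{coev}_a\|^2=d_a$, this adjoint is $\sqrt{\mathcal D}$ times an isometry.

In a disk, contract a spanning tree and remove the remaining loops, innermost first. The ancillas on internal edges only add an isometry within the disk. Consequently, **for any partition into disks, $\psi$ equals the reference state on the graph with one vertex per disk, up to an isometry on each disk.** All edges between different disks are retained.

We also need a trace identity. For any object $W$ and $u\in\operatorname{End}(W)$, summing over lists $\mathbf z$ of length $m\ge1$ gives

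$$
\sum_{\mathbf z}d_{\mathbf z}\operatorname{tr}\!\left(u\otimes1_{\mathbf z}\text{ acting on }H(W,\mathbf z)\right)
=\mathcal D^{m-1}\operatorname{tr}_{\mathcal C}u.
\tag{F1}
$$

For $m=1$, use $H(W,z)\cong\operatorname{Hom}(\bar z,W)$ and decompose $W$ into simple objects. Each additional label contributes $\sum_zd_z^2=\mathcal D$.

### F.2 Factorization across a split

The four sets in a split are disks. Since $B$ and $B'$ are connected, planarity implies that the edges leaving $I$ form two consecutive bundles, one to each of them. The same holds for $E$. Since $I$ and $E$ are not adjacent, the bundles around $B$ lead in order to $I,B',E,B'$. Let $\mathbf y$ and $\mathbf z$ label the two nonempty bundles between $B$ and $B'$.

Coarse-grain the four disks. Contract $I$ and $E$ with basis vectors having definite edge labels and ancilla basis states. Up to normalization, the remaining vector is the following matrix between $B$ and $B'$:

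$$
\Theta=\bigoplus_{\mathbf y,\mathbf z}\sqrt{d_{\mathbf y}d_{\mathbf z}}\;
(u\otimes1_{\mathbf y}\otimes v\otimes1_{\mathbf z})_*
\otimes\sqrt{\tau_{\mathbf y}}\otimes\sqrt{\tau_{\mathbf z}}\otimes M\otimes M'.
$$

Here the star denotes composition on $\operatorname{Hom}(1,\cdot)$, and $\tau_{\mathbf y}=\bigotimes_j\tau_{y_j}$. The morphism $u$ and ancilla matrix $M$ depend only on the basis vector for $I$. Likewise, $v$ and $M'$ depend only on the one for $E$. The weights of edges leaving $I$ and $E$ are absorbed into $u$ and $v$. We regard these morphisms as maps between direct sums over all labels, so mismatched labels compose to zero.

The matrix elements of the two operators in Lemma 1(b) have the forms

$$
\operatorname{tr}(\Theta_1\Theta_2^\dagger)
\qquad\text{and}\qquad
\operatorname{tr}(\Theta_1\Theta_2^\dagger\Theta_3\Theta_4^\dagger).
$$

In the first, the summand $(\mathbf y,\mathbf z)$ has scalar weight $d_{\mathbf y}d_{\mathbf z}$. In the second, (A3) gives the same weight:

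$$
d_{\mathbf y}^2d_{\mathbf z}^2\operatorname{tr}\tau_{\mathbf y}^2\operatorname{tr}\tau_{\mathbf z}^2=d_{\mathbf y}d_{\mathbf z}.
$$

Let $\hat u$ be $u_1u_2^\dagger$ in the first case and $u_1u_2^\dagger u_3u_4^\dagger$ in the second. Define $\hat v,\hat M,\hat M'$ in the same way. Sum over $\mathbf z$ by applying (F1) to $\hat u\otimes1_{\mathbf y}\otimes\hat v$, and then sum over $\mathbf y$. Each matrix element is a fixed constant times

$$
\left(\operatorname{tr}_{\mathcal C}\hat u\,\operatorname{tr}\hat M\right)
\left(\operatorname{tr}_{\mathcal C}\hat v\,\operatorname{tr}\hat M'\right).
$$

The first factor involves only the indices of $I$, and the second only those of $E$. This proves Lemma 1(b).

### F.3 Purities of arbitrary regions

First let $X$ be a disk with $m$ outgoing edges, and coarse-grain both $X$ and its complement. Evaluation identifies their fusion spaces unitarily as duals. Up to an isometry, we therefore have

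$$
\psi_X=\mathcal D^{1-m}\bigoplus_{\mathbf a}d_{\mathbf a}\,1_{H(\mathbf a)}\otimes\tau_{\mathbf a}.
$$

The normalization follows from $\sum_{\mathbf a}d_{\mathbf a}\dim H(\mathbf a)=\mathcal D^{m-1}$, which is (F1) with $W=1$. Squaring and using (A3) gives $P_\psi(X)=\mathcal D^{1-m}$, as claimed.

For general $X$, put $\kappa(X)=P_\psi(X)\mathcal D^{|\partial X|-b(X)}$. It equals one on disks and on the empty set, and it is invariant under complementation. Adding a site $w\notin X$ preserves $\kappa$ in two cases.

1. *The neighbors of $w$ in $X$ form a nonempty proper arc $B$ around $w$.* Let $B'$ be its other neighbors, and let $E$ consist of all sites other than $w$ and its neighbors. On our lattice, $(\{w\},B,B',E)$ is a split. Part (b) gives
$$
P_\psi(X\cup\{w\})/P_\psi(X)=P_\psi(B\cup\{w\})/P_\psi(B).
$$
Both sets on the right are disks. The two additions change the boundary length equally, and neither changes the number of loops.

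2. *The site $w$ has no neighbor in $X$.* Divide its neighbors into any two arcs. The one-copy statement in part (b) gives $P_\psi(X\cup\{w\})=P_\psi(X)P_\psi(\{w\})$. Boundary lengths and loop counts add.

Now induct on $b(X)$. An innermost boundary loop encloses a disk that, after complementing if necessary, is a component of $X$. We remove this disk one site at a time.

A disk with at least two sites has a boundary site that is not a cut vertex. Indeed, if some boundary sites are cut vertices, take the smallest component left by deleting one of them. It contains a boundary site of the disk, and by minimality that site is not a cut vertex.

By planarity, the neighbors of such a site within the disk form a single arc, and removing it leaves a disk. Case 1 therefore reduces the component to one site, and case 2 removes that site. This preserves $\kappa$ and lowers $b(X)$ by one. Hence $\kappa(X)=1$ for every $X$, which proves Lemma 1(a). ∎
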